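\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{informalremark}{Informal Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{Optimal Bi-Valued Auctions with a Small Waiting Room}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study digital good auctions in which $n$ bidders, each of value $1$ or $h$ for an integer $h\ge2$, arrive one at a time, and at most $k$ of them may be kept waiting for a price. We show that with $k=O(h)$, independently of $n$, a deterministic truthful auction matches up to $O(h)$ the smallest additive loss of any auction, even a random one that sees all bids in advance. The order of $k$ is optimal: for $1\le k\le h$ and large $n$, the best fraction of the fixed price revenue that can be guaranteed deterministically is $\Theta(\sqrt{k/h})$. For $h=2$, which is the majority hat game, five waiting bidders suffice, one does not, and the auction runs in polynomial time. For larger $h$ our optimal auction is not known to be efficient.
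\end{abstract}

\section{Introduction}

A publisher offers a report for download, and $10^8$ customers will ask for it over the coming year. Each of them values it at $\$1$ or at $\$2$, in unknown proportions. The publisher would like to earn as much as the better of the two fixed prices, by a rule that rewards honest bidding and tosses no coins. If every customer must be answered on the spot, no such rule guarantees more than half of this revenue. If all customers can be put off until the year ends, almost all of it can be guaranteed. How many customers really have to wait? We show that it is enough to keep five of them waiting at any one time.

The comparison with the best fixed price is due to Goldberg, Hartline and Wright~\cite{GHW}. Aggarwal et al.~\cite{AFGHIS} showed that deterministic auctions can compete with this benchmark if they treat the bidders asymmetrically. Their method rounds a flow whose vertices are bid vectors, and it relates auctions to hat guessing games. Ben-Zwi and Newman~\cite{BN} (see also~\cite{BNW}) then settled the \emph{bi-valued} case, in which all values lie in $\{1,h\}$. They gave a deterministic polynomial time auction with additive loss $O(\sqrt{nh})$, and proved that even random auctions lose $\Omega(\sqrt{nh})$. Their auction builds on the solution by Ben-Zwi and Wolfovitz~\cite{BW} of the majority hat game of Doerr~\cite{Doerr} and Feige~\cite{Feige}.

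That auction sets its prices by the sum of the indices of all high bidders, so it is run after the last bid is in. Running it separately on batches of $k$ bidders gives a loss of $O(n\sqrt{h/k})$. This bound is linear in $n$ for every fixed $k$.

At the other extreme are the online auctions of Bar-Yossef, Hildrum and Wu~\cite{BHW}, which price each bidder on arrival. (In this paper \emph{online} always refers to the order of arrival.) Random online auctions come close to the best fixed price~\cite{BKRW,BH}. Deterministic ones do not, because an adversary can bid $h$ exactly when the price is $1$. The same contrast appears in Cover's work on predicting binary sequences~\cite{Cover}. A buffer is a familiar way to relax an online problem; see~\cite{AGMP} for a recent example in fair division. We know of no earlier work on the buffer that a deterministic digital good auction needs.

\subsection{Our Results}

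Let $L^*=L^*(n,h)\le\frac12\sqrt{nh}$ be the lower bound on the additive loss that the argument of~\cite{BN} gives for all auctions (see Section~\ref{prel}). For integers $n$ and $h\ge 2$, known in advance, we construct a deterministic auction that loses at most $L^*+5h$ and never keeps more than $O(h)$ bidders waiting. For $h=2$ the number of waiting bidders is at most five, and the running time is polynomial.

We then show that the waiting cannot be reduced by much. With at most $k$ waiting bidders, a deterministic auction guarantees no more than a $\sqrt{8k/h}+1/h$ fraction of the benchmark. A simple auction matches this for $1\le k\le h$, up to a constant factor and an additive $2h$. Thus the optimal loss falls from $\Theta(n)$ to $L^*+O(h)$ as $k$ grows from one constant multiple of $h$ to another. Finally, although few bidders wait, some have to wait long. If everyone is priced within $\ell$ arrivals, a deterministic auction loses at least $\frac14\lfloor n/(3\ell)\rfloor$. For every fixed $h$ this determines the optimal loss under such a deadline up to a constant factor.

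\subsection{Waiting in Place of Randomness}

Ben-Zwi and Newman ask for further cases of exact derandomization. Our upper bound comes from a derandomization that is exact up to an additive $h$ on every bid vector. It applies to any random online bi-valued auction whose probabilities change by a bounded factor under small changes of the history (Definition~\ref{smooth}).

As in~\cite{AFGHIS}, we regard a random auction as a fractional flow and round it. We use the standard tool of cancelling fractional cycles, as in dependent rounding~\cite{GKPS}. The idea of leaving a few variables fractional while new ones arrive goes back to B\'ar\'any and Grinberg~\cite{BG}. These tools keep the fractional edges a forest. However, the number of waiting bidders corresponds to the degree of a vertex that the adversary chooses, so we must bound the \emph{maximum} degree of this forest. The new ingredient is a local rule that does so without any rounding error, however close the probabilities are to $0$ or $1$.

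\section{Preliminaries}\label{prel}

Throughout, $n\ge1$ and $h\ge2$ are integers known to the auctioneer, and $H=h-1$. We write a bid vector as $x\in\{0,1\}^n$, where $x_i=1$ stands for a \emph{high} bid $h$ and $x_i=0$ for a \emph{low} bid $1$. The number of high bids is $n_h(x)$. The best fixed price earns $\OPT(x)=\max\{n,h\cdot n_h(x)\}$.

\begin{definition}[Auction, loss]
A deterministic \emph{auction} offers each bidder a price that depends only on the other bids. The bidder pays this price if it does not exceed its bid, and otherwise pays nothing. A random auction is a distribution over deterministic ones. The \emph{loss} of an auction is the maximum over $x$ of $\OPT(x)$ minus the (expected) revenue on $x$.
\end{definition}

\begin{definition}[Room, delay]
In a deterministic auction, bidder $i\le t$ \emph{waits} at the prefix $x_1\dots x_t$ if its price is not the same on all completions of this prefix. The auction has \emph{room} $k$ if at most $k$ bidders wait at every prefix. It has \emph{delay} $\ell$ if no bidder $i$ waits at a prefix of length $i+\ell$.
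\end{definition}

An auction with room $k$ is run by announcing each price once it is determined. Neither a bidder's price nor the time of its announcement depends on that bidder's own bid. Hence the auction is truthful even for bidders who dislike waiting.

Replacing every price that is at most $1$ by $1$, and every other price by $h$, does not lower the revenue and does not increase the room or the delay. So we assume that all prices are $1$ or $h$. Let $f_i(x)\in\{0,1\}$ indicate that bidder $i$ is offered $h$, and put
\[
c(1)=H,\qquad c(0)=-1,\qquad S(x)=\sum_i c(x_i),\qquad G(x)=\sum_i c(x_i)f_i(x).
\]
The revenue is $n+G(x)$, and we call $G$ the \emph{gain}. Also $\OPT(x)=n+S(x)^+$, where $s^+=\max\{s,0\}$.

Let $\mu$ be the distribution in which each bid is high independently with probability $1/h$. Then $\E_\mu\, c(x_i)=0$. Since $f_i$ does not depend on $x_i$, every auction has $\E_\mu G=0$. Therefore every auction, random or not, has loss at least
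\[
L^*=\E_\mu S^+=\tfrac12\E_\mu|S|\le\tfrac12\sqrt{nH}.
\]
This is the lower bound of~\cite{BN}, where it is shown that $L^*=\Theta(\sqrt{nh})$ when $h$ divides $n$.

A \emph{random online auction} is given by a function $p$ from prefixes of length less than $n$ to $[0,1]$. It offers $h$ to bidder $i$ with probability $p(x_1\dots x_{i-1})$. Its expected gain on a prefix $x$ of length $t$ is
\[
G_p(x)=\sum_{i\le t}c(x_i)\,p(x_1\dots x_{i-1}).
\]
The \emph{slack} of a number $y\in[0,1]$ is $\lambda(y)=\min\{y,1-y\}$. We write $\rho(x)=\lambda(p(x))$.

\begin{definition}[Smooth auction]\label{smooth}
A random online auction is \emph{$\Lambda$-smooth} if $\rho(x)\le\Lambda\rho(y)$ whenever $x$ and $y$ have the same length and differ in one bid. It is \emph{strongly $\Lambda$-smooth} if this inequality also holds whenever one of $x,y$ extends the other by at most $h$ bids, at most one of which is high.
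\end{definition}

\section{Bi-valued Auctions with a Waiting Room}

In the \emph{majority hat game} each of $n$ players guesses the color of its own hat, red or blue, from the colors of the other hats. The team is compared with the size of the larger color class. Read a red hat as a high bid, and a red guess as the price $h=2$. The number of correct guesses is then $n-n_h+G$, and the larger class has size $n-n_h+S^+$. So this game is exactly the case $h=2$, and room $k$ means that the players enter one by one with at most $k$ guesses outstanding.

\begin{theorem}\label{main}
For bi-valued auctions with $n$ bidders and an integer $h\ge2$ the following hold.
\begin{enumerate}
\item There is a deterministic auction with room $2000h$ and loss at most $L^*+5h$. For $h=2$ this loss is achieved with room $5$ and in polynomial time.
\item Every deterministic auction with room $k\ge0$ has a bid vector $x$ on which its revenue is at most
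\[
\left(\sqrt{8k/h}+1/h\right)\OPT(x).
\]
In particular, its loss is at least $n/3$ if $k\le h/32$. For $h=2$ and $k=1$ its loss is at least $\frac14\lfloor n/2\rfloor$.
\item For $1\le k\le h$ there is a deterministic polynomial time auction with room $k$ whose revenue on every $x$ is at least $\frac13\sqrt{k/h}\cdot\OPT(x)-2h$.
\item Every deterministic auction with delay $\ell\ge1$ has loss at least $\frac14\lfloor n/(3\ell)\rfloor$. There is one with delay $\ell$, room $2000h$ and loss at most $L^*+4h+h\lceil n/\ell\rceil$.
\end{enumerate}
\end{theorem}

The lower bounds assume nothing about running time, and we have not optimized the constants. The auctions are given in Section~\ref{upper} and the lower bounds in Section~\ref{lower}.

\subsection{The Auctions}\label{upper}

We first describe a smooth random auction. We derandomize it for the hat game, where the idea is easiest to see, and then for every $h$.

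\subsubsection{A Random Online Auction}

The following is Cover's backward induction~\cite{Cover}, applied to a smoothed benchmark. Let $m_0=\lfloor n/h\rfloor$ and $\beta=3/2$, and for an integer $m$ put
\[
\sigma(m)=\frac{\beta^{m-m_0}}{1+\beta^{m-m_0}}.
\]
Let $B_j$ denote a binomial variable with $j$ trials and success probability $1/h$. For a prefix $x$ of length $t<n$ define
\[
p(x)=\E\,\sigma\bigl(n_h(x)+B_{n-t-1}\bigr).
\]
This is a rational number that can be computed in polynomial time.

\begin{lemma}\label{random}
The auction $p$ is $\frac32$-smooth and strongly $3$-smooth. Its loss is at most $L^*+\frac72h$.
\end{lemma}

\begin{proof}
Changing $m$ by one changes each of $\sigma(m)$ and $1-\sigma(m)$ by a factor of at most $\beta$. This gives $\frac32$-smoothness. Now let $y$ extend $x$ by $j\le h$ bids, of which $i\le1$ are high. Split $B_{n-t-1}$ into independent variables $B_{n-t-1-j}$ and $B_j$. The ratios $p(x)/p(y)$ and $(1-p(x))/(1-p(y))$ lie between $\E\beta^{-|B_j-i|}$ and $\E\beta^{|B_j-i|}$. The latter is at most $\beta(1+\frac1{2h})^j\le\frac32\sqrt e<3$, and so the former exceeds $1/3$ by Jensen's inequality.

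For the loss, let $\varphi(m)=h\sum_{j=-\infty}^{m-1}\sigma(j)$ and $\varphi_t(m)=\E\varphi(m+B_{n-t})$. If $x$ has length $t$ and $m$ high bids, then for $z\in\{0,1\}$,
\[
\varphi_{t+1}(m+z)-\varphi_t(m)=\left(z-\tfrac1h\right)\bigl(\varphi_{t+1}(m+1)-\varphi_{t+1}(m)\bigr)=c(z)p(x).
\]
Summing over $t$ gives $G_p(x)=\varphi(n_h(x))-\E\varphi(B_n)$ for every bid vector $x$.

We have $\sum_{i\ge1}\sigma(m_0-i)\le2$, $\sigma(m_0)=\frac12$ and $1-\sigma(m_0+i)=\sigma(m_0-i)$. Hence $\varphi(m)-h(m-m_0)^+\in[-h/2,2h]$. Also $h(m-m_0)^+-(hm-n)^+\in[0,h]$. So $\varphi(n_h(x))-S(x)^+\in[-h/2,3h]$ for all $x$, and therefore $G_p(x)\ge S(x)^+-h/2-(L^*+3h)$.
\end{proof}

\subsubsection{Tables}

A \emph{table at time $t$} assigns an \emph{entry} $m(e)\in[0,1]$ to every edge $e$ of the cube $\{0,1\}^t$. An edge in direction $i$ stands for what is known so far about the bids other than $x_i$, and its entry is a tentative value of $f_i$. For an endpoint $x$ of such an edge write $c_e(x)=c(x_i)$. The \emph{value} of $x$ is
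\[
\val(x)=\sum_{e\ni x}c_e(x)m(e).
\]
An edge is \emph{open} if $0<m(e)<1$, and \emph{closed} otherwise. Degrees, cycles and components always refer to the graph of open edges.

At time $t+1$ each edge $e$ has two copies, $e0$ and $e1$, and each vertex $x$ gives a \emph{new edge} $\{x0,x1\}$. We will build tables for $t=0,\dots,n$ in such a way that a closed edge keeps its entry in all of its later copies, and the last table has no open edge. The last table is a deterministic auction whose gain is $\val$. A bidder waits at a prefix only if its edge at that prefix is open. So the room is at most the maximum degree over all the tables.

Time is advanced by a \emph{move}. Choose an \emph{amount} $a_e$ for every edge, and set
\begin{equation}\label{move}
m(e1)=m(e)+a_e,\qquad m(e0)=m(e)-\frac{a_e}{H},\qquad
m(\{x0,x1\})=p(x)-\frac1H\sum_{e\ni x}c_e(x)a_e .
\end{equation}
The move is \emph{legal} if all these entries lie in $[0,1]$. This forces $a_e=0$ on closed edges. Amounts that we do not specify are zero. Since $m(ez)=m(e)+c(z)a_e/H$, every move satisfies
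\begin{equation}\label{invariant}
\val(xz)=\val(x)+c(z)p(x).
\end{equation}
Thus moves preserve the identity $\val=G_p$. Between moves we use two standard operations.

\begin{lemma}\label{standard}
By changing only entries of open edges, one can
\begin{enumerate}
\item[(a)] turn the open edges into a forest without changing any value;
\item[(b)] close all edges while changing each value by at most $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The endpoints $x,y$ of an edge $e$ satisfy $\mu(x)c_e(x)+\mu(y)c_e(y)=0$. So changes of entries preserve $\sum_x\mu(x)\val(x)$. On a cycle, the linear map from changes of entries to changes of values is therefore a square map that is not onto. Move along a nonzero vector of its kernel until an edge closes, and repeat.

(b) Apply (a), root each tree, and treat its vertices from the root down. When $x$ is reached, only its parent edge has been rounded, so the error in $\val(x)$ is at most $H$ in absolute value. The two ways of rounding a child edge change $\val(x)$ in opposite directions, each by less than $H$. Round the child edges one at a time, always against the sign of the current error.
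\end{proof}

\subsubsection{Derandomization for the Hat Game}

In this part $h=2$, so $H=1$ and $c=\pm1$.

\begin{lemma}\label{hat}
Let $h=2$ and let $p$ be $\frac32$-smooth. There is a deterministic auction with room $5$ and $|G(x)-G_p(x)|\le2$ for all $x$. It runs in polynomial time if the values of $p$ are rational and computable in polynomial time.
\end{lemma}

The proof rests on two claims. The second is needed only for efficiency.

\begin{claim}\label{five}
If the open edges form a forest of maximum degree at most $5$, then some legal move leaves the maximum degree at most $5$.
\end{claim}

\begin{proof}
Root each tree. Going from the root down, each vertex $v$ chooses the amounts of its child edges, subject to $|a_e|\le\lambda(m(e))$ and $|a_e|\le\theta$, where $\theta=\frac23\rho(v)$. The first condition keeps the entries of both copies of $e$ in $[0,1]$.

By smoothness, the amount on the parent edge of $v$ is at most $\rho(v)$ in absolute value. Let $r$ be the entry that~\eqref{move} gives the new edge of $v$ when all child amounts are zero. Then $|r-p(v)|\le\rho(v)$, so $r\in[0,1]$ and $\lambda(r)\le2\rho(v)=3\theta$. If $v$ has degree at most $4$, it leaves its amounts at zero. Otherwise it has at least four child edges, and one of the following cases applies.

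\emph{Three child edges have slack at least $\theta$.} Give each an amount of absolute value $\lambda(r)/3$, with the signs that bring the entry of the new edge to the integer nearest to $r$. The new edge is closed.

\emph{Two child edges $e,e'$ have slack less than $\theta$.} Move $a_e$ continuously from $0$ to the value $\pm\lambda(m(e))$ that closes $e1$. Then move $a_{e'}$ to the value $\pm\lambda(m(e'))$ that closes $e'0$. Stop at once if the entry of the new edge is $0$ or $1$. At the end, either the new edge is closed, or each of $v0$ and $v1$ has lost an old open edge.

In both cases the entry of the new edge is in $[0,1]$, and $v0$ and $v1$ have degree at most $5$.
\end{proof}

\begin{claim}\label{prune}
Suppose that the open edges form a forest of maximum degree at most $5$, and let $K\ge6$. By changing only open entries, one can make every component have at most $K$ vertices, while changing each value by at most $144/K$.
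\end{claim}

\begin{proof}
Take a component with $M>K$ vertices. The edge $e$ that joins a centroid to its largest branch splits the component into two sides, each with at least $(M-1)/5\ge M/6$ vertices. Let $A$ and $B$ be the sets of vertices of the two sides that are currently connected to $e$.

Decrease $m(e)$ at unit rate. The sum of the values in $A$ changes at rate $\pm1$. Spread this change evenly over $A$, by changing each edge inside $A$ at rate $\pm j/|A|$, where $j$ is the number of vertices of $A$ that it separates from $e$. Do the same in $B$. Whenever an edge closes, update $A$ and $B$. Stop when $e$ closes or $\min\{|A|,|B|\}<M/12$.

Each value has changed by at most $12/M$. Each resulting component has at most $11M/12$ vertices, since it either lies within one side or contains $e$ and has lost more than $M/12$ vertices. Repeat while some component is too large. The total change of a value is at most $\frac{12}K\sum_{j\ge0}(11/12)^j=144/K$.
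\end{proof}

\begin{proof}[Proof of Lemma~\ref{hat}]
At each time apply Claim~\ref{five}, then Lemma~\ref{standard}(a), then Claim~\ref{prune} with $K=144n$. At time $n$ also apply Lemma~\ref{standard}(b). The degrees never exceed $5$. By~\eqref{invariant}, the final values differ from $G_p$ by at most $n\cdot144/K+1=2$.

Make all arbitrary choices lexicographically, separately for each component $C$. The next table on $C\times\{0,1\}$, apart from the copies of closed edges, is then determined by $C$, its open entries and the values of $p$ on $C$. No open edge leaves $C\times\{0,1\}$. So the auctioneer needs to store only the component of the actual prefix, and it announces a price whenever an edge at this prefix closes. This takes polynomially many updates. Each update multiplies a common denominator of the stored entries by $3$, by the denominator of a value of $p$, or by an integer at most $(2K)^3$. (In Lemma~\ref{standard}(a) the kernel vector has entries $\pm1$.) Hence all numbers have polynomial length.
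\end{proof}

\subsubsection{Derandomization for Every $h$}

For large $h$ a low bid moves an entry by only $a_e/H$, so an edge of small slack can no longer be closed in one step. We therefore work in rounds of $H$ steps.

\begin{lemma}\label{general}
Let $p$ be strongly $\Lambda$-smooth for an integer $\Lambda\ge1$, and let $\ell\ge1$. There is a deterministic auction with room $(72\Lambda^3+10)H$ and delay $\ell$ such that $|G(x)-G_p(x)|\le H\lceil n/\ell\rceil$ for all $x$. In particular, for $\ell=n$ the difference is at most $H$.
\end{lemma}

Put
\[
\delta=\frac1{3\Lambda^2},\qquad W=18\Lambda^3H,\qquad N=2W+4H.
\]
The task of one vertex during one round is the following game. A player holds numbers $y_1,\dots,y_N\in[0,1]$. At step $j=1,\dots,H$ it is told a scale $\rho_j\ge0$ and a \emph{demand} $d_j$ with $|d_j|\le2H\rho_j$. It must choose amounts $a_1,\dots,a_N$ such that
\begin{enumerate}
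\item[(i)] $|a_e|\le\rho_j/\Lambda$ for all $e$;
\item[(ii)] $y_e+a_e$ and $y_e-a_e/H$ lie in $[0,1]$ for all $e$;
\item[(iii)] $\sum_ea_e\in\{0,d_j\}$.
\end{enumerate}
The demand is \emph{met} if the sum is $d_j$. A bid $z_j$ is then revealed. Each $y_e$ becomes $y_e+a_e$ if $z_j$ is high, and $y_e-a_e/H$ if it is low. The player is promised that for $j<j'$ the scales $\rho_j$ and $\rho_{j'}$ are within a factor $\Lambda$ of each other whenever at most one of $z_j,\dots,z_{j'-1}$ is high.

\begin{claim}\label{game}
The player can ensure that after $H$ steps either all demands have been met, or at least $H$ of the numbers are integers.
\end{claim}

\begin{proof}
Condition (ii) holds whenever $|a_e|\le\lambda(y_e)$, and it implies that a number that has become an integer never changes. Call $y_e$ \emph{large} at step $j$ if $\lambda(y_e)\ge\delta\rho_j$. As long as at least $W$ numbers are large, the player picks $W$ of them, the \emph{workers} of this step, and gives each the amount $d_j/W$. We have
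\begin{equation}\label{share}
|d_j|/W\le\delta\rho_j/(3\Lambda),
\end{equation}
so (i) and (ii) hold and the demand is met. If this lasts for all $H$ steps we are done.

Otherwise let $s$ be the first step with fewer than $W$ large numbers. If $s>1$, the player retains the workers of step $s-1$. At least $N-2W=4H$ numbers are neither large at step $s$ nor retained. From them it forms $H$ \emph{fast} pairs and $H$ \emph{slow} pairs. It follows the three rules below from step $s$ up to and including the first step $j\ge s$ at which $z_j$ is high. After that all amounts are zero.

\emph{Workers, used only if $s>1$.} Each retained worker gets $d_j/W$, which satisfies (i) by~\eqref{share}. Let $\eta=\delta\rho_{s-1}/3$. Among $z_{s-1},\dots,z_{j-1}$ only the first can be high. So $\rho_j\le\Lambda\rho_{s-1}$, and $|d_j|/W\le\eta$ by~\eqref{share}. A worker had slack at least $3\eta$ before step $s-1$. It moved by at most $\eta$ in that step, and by at most $\eta/H$ in each of the fewer than $H$ steps since. Its slack is thus still at least $\eta$, and (ii) holds.

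\emph{Fast pairs.} Let $\tau$ be the smaller of the two current slacks in the pair. A member with slack $\tau$ gets the amount $\pm\tau$ that makes it an integer on a high bid. The other member gets the opposite amount. So (ii) holds. A low bid multiplies the smaller slack by at most $1+1/H$. Hence
\[
\tau\le(1+1/H)^H\delta\rho_s\le\rho_s/\Lambda^2\le\rho_j/\Lambda,
\]
and (i) holds.

\emph{Slow pairs, used only if $s=1$.} Let $\tau\le\delta\rho_1$ be the smaller of the two initial slacks. A member with this slack gets the same amount $a=\pm\tau$ at every step, with the sign for which $H$ low bids make it an integer. The other member gets $-a$. Condition (i) holds as before. After $i<H$ low bids, the two possible next positions of the first member differ from its initial position by $(1-i/H)a$ and $-(i+1)a/H$. For the other member the signs are reversed. These differences are at most $\tau$ in absolute value, so (ii) holds.

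The amounts in each pair sum to zero, which gives (iii). If some $z_j$ with $j\ge s$ is high, then every fast pair yields an integer. If none is high and $s>1$, then all demands are met. If none is high and $s=1$, then every slow pair yields an integer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{general}]
Let $D=2N+H$. We maintain that at the start of every round the open edges form a forest of maximum degree at most $D$. Root its trees. Call a vertex $v$ \emph{heavy} if its degree exceeds $2N$. A heavy vertex has at least $2N$ child edges. It selects $N$ of them that have the same coefficient $c_e(v)=\gamma\in\{H,-1\}$. During the round only copies of selected edges get nonzero amounts.

Consider step $j$ of the round, and a sequence $z=z_1\dots z_{j-1}$ of bids made in the round so far. We choose the amounts on the copy of the forest indexed by $z$, from the roots down. Each heavy vertex $v$ follows Claim~\ref{game}. Its numbers are the entries of the copies of its selected edges, and its scale is $\rho_j=\rho(vz)$. The promise holds by strong smoothness.

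The demand is defined as follows. If $u$ is the parent of $v$, then by (i) and smoothness the amount on the edge between $uz$ and $vz$ has absolute value at most $\rho(uz)/\Lambda\le\rho(vz)$. Let $r$ be the entry that~\eqref{move} gives the new edge of $vz$ when the child amounts are zero. Since $|c|\le H$, we have $|r-p(vz)|\le\rho(vz)$. Hence $r\in[0,1]$ and $\lambda(r)\le2\rho(vz)$, whether or not $v$ is heavy. For a heavy $v$ let $\bar r$ be an integer nearest to $r$, and put $d_j=H(r-\bar r)/\gamma$. Then $|d_j|\le2H\rho_j$. By (iii), the new edge gets the entry $\bar r$ if the demand is met, and $r$ otherwise. Together with (ii), this shows that the move is legal.

Each step adds at most one to a degree, so within the round all degrees are at most $D+H=(72\Lambda^3+10)H$. Consider a vertex $vz_1\dots z_H$ at the end of the round. If $v$ is not heavy, its degree is at most $2N+H=D$. If $v$ is heavy, Claim~\ref{game} says that either its edges in all $H$ new directions are closed, or the copies of at least $H$ of the open edges of $v$ are closed. Again its degree is at most $D$. Lemma~\ref{standard}(a) now restores the forest.

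At every time divisible by $\ell$, and at time $n$, we interrupt the current round, close all edges by Lemma~\ref{standard}(b), and start a new round if bidders remain. This gives delay $\ell$. By~\eqref{invariant}, these $\lceil n/\ell\rceil$ roundings are the only source of error.
\end{proof}

Apply Lemmas~\ref{hat} and~\ref{general} to the auction of Lemma~\ref{random}. Since $72\cdot3^3+10=1954$, we obtain part~1 of Theorem~\ref{main} and the upper bound in part~4.

\begin{informalremark}
Why should waiting help against an adversary who knows the whole auction? Think of the later bids as the coins that round a waiting bidder's price. The adversary controls these coins. But by~\eqref{move}, the price of the bidder who supplies a coin is tilted so that whatever the adversary wins by fixing the coin is paid back by that same bidder. The difficulty is only that a probability cannot be tilted beyond $0$ or $1$.
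\end{informalremark}

\subsubsection{An Auction for a Smaller Room}

Let $1\le k\le h$ and $T=k+\lceil\sqrt{kh}\,\rceil$, so that $T\le\min\{3\sqrt{kh},2h\}$. Cut the bidders into blocks of length $T$, and pad the last block with imaginary low bidders. Each of the first $k$ bidders of a block waits until the block ends, and is offered $h$ if and only if some other bid of the block is high. Each remaining bidder is priced at once. It is offered $1$ if exactly one earlier bid of the block is high, and $h$ otherwise. This auction has room $k$.

\begin{lemma}
This auction earns at least $\varepsilon\cdot\OPT(x)-2h$ on every $x$, where $\varepsilon=\frac13\sqrt{k/h}$.
\end{lemma}

\begin{proof}
The imaginary bidders account for at most $T\le2h$ of the revenue. So it is enough to show that a block with $m$ high bids earns at least $\varepsilon\max\{T,mh\}$. If $m=0$, it earns $k\ge\varepsilon T$. If $m=1$, then either the high bidder is priced at once and pays $h$, or all $\lceil\sqrt{kh}\,\rceil$ bidders priced at once pay $1$. Both sums are at least $\sqrt{kh}\ge2\varepsilon h$. If $m\ge2$, all high bidders except possibly the second pay $h$. The block then earns at least $mh/2$, and $mh\ge T$.
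\end{proof}

This proves part~3 of Theorem~\ref{main}.

\subsection{Lower Bounds}\label{lower}

We begin with the size of the room. The adversary places its high bids on bidders who are about to be offered $1$ after only a short wait.

\begin{lemma}\label{roomlb}
Every deterministic auction with room $k$ earns at most $(\sqrt{8k/h}+1/h)\OPT(x)$ on some bid vector $x$.
\end{lemma}

\begin{proof}
Let $T=\lfloor\sqrt{kh/2}\rfloor$. Start with all bids low, and scan the bidders from $j=1$. If, on the current vector, bidder $j$ is offered $1$ and does not wait at time $\min\{j+T,n\}$, then make its bid high and continue the scan at $j+T+1$. Otherwise continue at $j+1$. Let $x$ be the final vector.

The price of a high bidder $j$ is determined by the other bids up to time $\min\{j+T,n\}$, and these are not changed after $j$ is scanned. So every high bidder pays $1$, and the revenue equals the number of bidders who are offered $1$.

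At most $(2T+1)n_h(x)$ bidders are within distance $T$ of a high bidder. Any other bidder $j$ was scanned, and the bids up to time $\min\{j+T,n\}$ have not changed since. If it is offered $1$ on $x$, then it must wait at that time, or it would have been made high. Nobody waits at time $n$, so it waits at all of the $T+1$ times $j,\dots,j+T$. There are at most $kn/(T+1)$ such bidders. The revenue is therefore at most
\[
\left(\frac{2T+1}h+\frac k{T+1}\right)\OPT(x)\le\left(2\sqrt{2k/h}+\frac1h\right)\OPT(x).\qedhere
\]
\end{proof}

If $k\le h/32$, then $k=0$ or $h\ge32$. In both cases the factor in Lemma~\ref{roomlb} is at most $17/32$, so the loss is at least $n/3$. For $h=2$ the lemma excludes only $k=0$, and the next lemma goes one step further.

\begin{lemma}
For $h=2$, every deterministic auction with room $1$ has loss at least $\frac14\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
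For a prefix $x$ of length $t$, let $Y(x)$ and $q_i(x)$ be the averages of $G-S/4$ and of $f_i$ over all completions of $x$. Then $Y(x)=\sum_{i\le t}c(x_i)(q_i(x)-\frac14)$. Hence, for $t<n$,
\[
Y(xz)=Y(x)+c(z)\left(\Delta(x)-\tfrac14\right),\qquad
\Delta(x)=q_{t+1}(x)+\sum_{i\le t}c(x_i)\frac{q_i(x1)-q_i(x0)}2 .
\]
Only a waiting bidder contributes to the last sum, and its contribution changes sign when its own bid is flipped. Note that if $\Delta(x)\in\frac12\mathbb Z$, then $Y(xz)\le Y(x)-\frac14$ for some $z$.

Let $P(x)$ consist of $x$ and, if a bidder waits at $x$, of the prefix obtained by flipping its bid. The same bidder waits at both members. Let $\bar Y(x)$ be the average of $Y$ over $P(x)$. Call $x$ \emph{calm} if the next bidder does not wait on arrival. We claim that if $t\le n-2$, then some prefix $y$ of length $t+1$ or $t+2$ has $\bar Y(y)\le\bar Y(x)-\frac14$.

\emph{Case 1: all members of $P(x)$ are calm.} The average of $\Delta$ over $P(x)$ lies in $\{0,\frac12,1\}$. So for some $z$ the average of $Y(uz)$ over $u\in P(x)$ is at most $\bar Y(x)-\frac14$. If a bidder waits at $xz$, it is the one who waited at $x$, and this average is $\bar Y(xz)$. Otherwise nobody waits at any of these prefixes $uz$, and we take one with the smallest $Y$.

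\emph{Case 2: some member of $P(x)$ is not calm.} As the room is $1$, the price of a bidder who waits at $x$ is then determined by the next bid, at both members of $P(x)$. Its contribution to $\Delta$ is $\pm\frac12$. Choose $u\in P(x)$ with $Y(u)\le\bar Y(x)$. If $u$ is calm, then $\Delta(u)\in\frac12\mathbb Z$ and nobody waits at $u0$ or $u1$, so one of them serves as $y$.

If $u$ is not calm, then $P(u0)=\{u0,u1\}$ and $\bar Y(u0)=Y(u)$. If both $u0$ and $u1$ are calm, apply Case~1 to $u0$. Otherwise, given $u$, the price of bidder $t+1$ is a nonconstant function of bid $t+2$ alone. Then $q_{t+1}(u)=\frac12$ and $\Delta(u)\in\frac12\mathbb Z$, so some $v\in\{u0,u1\}$ has $Y(v)\le Y(u)-\frac14$. If $v$ is not calm, then $\bar Y(v0)=Y(v)$. If $v$ is calm, then nobody waits at $v0$ or $v1$, and one of them has $\bar Y\le Y(v)$. This proves the claim.

The empty prefix has $\bar Y=0$. Applying the claim $\lfloor n/2\rfloor$ times gives a prefix with $\bar Y\le-\frac14\lfloor n/2\rfloor$. Since $\bar Y$ is an average of $G-S/4$ over bid vectors, and $S/4\le S^+$, the lemma follows.
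\end{proof}

This completes part~2 of Theorem~\ref{main}. It remains to prove the lower bound in part~4.

\begin{lemma}
Every deterministic auction with delay $\ell\ge1$ has loss at least $\frac14\lfloor n/(3\ell)\rfloor$.
\end{lemma}

\begin{proof}
Let $\alpha=1/(4\ell)$. We build the bid vector in $\lfloor n/(3\ell)\rfloor$ phases. A phase consists of $2\ell$ free bids $z$ followed by $\ell$ low bids. Given the earlier phases, the prices of the free bidders are determined by $z$. Their gain $g(z)$ is an integer and satisfies $\E_\mu g=0$. The $\ell$ low bidders contribute at most $0$ to the gain, whatever follows.

If $g$ is not identically zero, choose $z$ with $g(z)\le-1$; the phase contributes at least $-3\ell$ to $S$. Otherwise make all free bids high; then $g(z)=0$ and the phase contributes at least $\ell$ to $S$. In both cases it contributes at most $-\frac14$ to $G-\alpha S$.

The contribution to $G-\alpha S$ of the bidders after the last phase has mean zero under $\mu$, so their bids can be chosen to make it at most $0$. Since $\alpha S\le S^+$, the lemma follows.
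\end{proof}

\section{Discussion}

The loss found in~\cite{BN} cannot be improved, but a deterministic auction can attain it while holding back only $\Theta(h)$ prices at a time. The size of the room and the length of the wait behave quite differently. For fixed $h$ the room is a constant, while the delay that is necessary and sufficient for a loss of $O(\sqrt n)$ is $\Theta(\sqrt n)$. When $h$ grows, the terms in $n/\ell$ in our two bounds on the delay are a factor of order $h$ apart.

Several questions remain. The smallest room that allows a sublinear loss in the majority game lies between two and five, and we do not know its value. We also do not know whether the auction of Lemma~\ref{general} can be made efficient. The proof of Claim~\ref{prune} uses the fact that $\mu$ is uniform, which is true only for $h=2$. Finally, does a room independent of $n$ suffice when there are three or more values? The edges of our tables then become hyperedges, and the forest structure on which the local rule relies is no longer available.

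\end{document}
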